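\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\Li}{\mathbb{L}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\adj}{adj}

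\title{The largest linear spaces of spectrum preserving perturbations of $H$-symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Let $A$ belong to the Jordan algebra of a symmetric bilinear scalar product on $\C^n$. We prove that the largest linear space of structured perturbations which leave the characteristic polynomial of $A$ unchanged has dimension
$$\frac{n^2-r^2}{4}+\binom{k}{2},\qquad k=\max\Big\{0,\Big\lfloor\frac{r-1}{2}\Big\rfloor\Big\},$$
where $r$ is the number of distinct eigenvalues of odd algebraic multiplicity. The first term comes from invariant subspaces. The second comes from linear subspaces of an intersection of two quadrics. If $n\ge5$ is odd and the eigenvalues are simple, no space of largest dimension preserves a nontrivial invariant subspace of $A$. For real matrices the dimension also depends on the sign characteristic. We determine it exactly in several cases, including all matrices without real eigenvalues, and in general up to an additive error smaller than $n/2$. For Hermitian scalar products and real eigenvalues of definite type we determine it within a factor of three.

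\medskip
\noindent{\bf Keywords.} Structured perturbation, Jordan algebra, isospectral matrices, Gerstenhaber's theorem, sign characteristic, pencil of quadrics

\section{Introduction}

The classical way to protect eigenvalues from a perturbation is to protect an invariant subspace. The theorems of Brauer \cite{Brauer} and Rado \cite{Perfect} work in this way: the perturbed matrix stays block triangular, and one diagonal block is left alone. Ganai and Adhikari \cite{GA} developed this approach for the Jordan and Lie algebras of a scalar product. They described affine families of structured perturbations which keep prescribed Jordan chains, and they gave no spillover perturbations which keep a pair of complementary invariant subspaces. A version for symplectic matrices is due to Saltenberger \cite{Salt}.

Suppose that only the eigenvalues have to be kept. How many linear parameters may a structured perturbation then contain, and is anything lost by insisting on invariant subspaces? These questions concern perturbations of arbitrary size. Tangency to the set of isospectral matrices, which is studied in \cite{HN}, is only their first order part.

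Let $\K\in\{\R,\C\}$, let $H=H^T\in\K^{n\times n}$ be nonsingular, and put $\ip{x}{y}=y^THx$. The Jordan algebra, the Lie algebra and the automorphism group of this scalar product are
$$\J=\{A:A^TH=HA\},\quad \Li=\{Y:Y^TH=-HY\},\quad \G=\{G:G^THG=H\}.$$
The elements of $\J$ are called $H$-symmetric. Write $\chi_A(z)=\det(zI-A)$. We call a linear subspace $\cV\subset\J$ \emph{isospectral at} $A\in\J$ if
$$\chi_{A+\Delta}=\chi_A\quad\text{for all }\Delta\in\cV,$$
and we denote the largest dimension of such a subspace by $d(A)$. Letting $t\to\infty$ in $t^{-1}(A+t\Delta)$ shows that every $\Delta\in\cV$ is nilpotent. Thus the following results give an upper bound.

\begin{theorem}[Gerstenhaber \cite{Ger}, Meshulam and Radwan \cite{MR}]\label{thm:old}
A linear space of nilpotent matrices in $\C^{n\times n}$ has dimension at most $\binom n2$. If its elements are symmetric, its dimension is at most $\lfloor n^2/4\rfloor$. Both bounds are attained.
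\end{theorem}

The extremal spaces of symmetric matrices were classified in \cite{KO}. De Seguins Pazzis \cite{dSP} proved the bound $\nu(n-\nu)$ for a symmetric form of Witt index $\nu$ over any field of characteristic different from two. There are related theorems for semisimple Lie algebras \cite{MR,DKK}, for nilpotent orbits \cite{PY}, for matrices with few distinct eigenvalues \cite{OS}, and for affine spaces of symplectic forms \cite{dSP2}.

For unstructured complex matrices, Theorem \ref{thm:old} settles our question for every $A$: take a Schur form and perturb its strictly upper triangular part. The same argument works in a complex semisimple Lie algebra, since every element lies in a Borel subalgebra. It fails in $\J$. If $A\in\J$ has simple eigenvalues, each of its invariant subspaces is nondegenerate, and a structured perturbation which preserves one also preserves its orthogonal complement. Hence a triangularizable family $A+\cV$ is diagonal, and it is isospectral only if $\cV=0$. For a generic complex $A\in\J$, these arguments leave the whole range $0\le d(A)\le\lfloor n^2/4\rfloor$ open. We therefore consider the following problems.

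\medskip
\noindent{\bf Problem 1 (P1)} \textit{Given $A\in\J$, construct large isospectral spaces at $A$, without requiring that any invariant subspace be preserved.}

\medskip
\noindent{\bf Problem 2 (P2)} \textit{Determine $d(A)$ from the spectral data of $A$.}

\medskip
Our results are as follows. For {\bf (P1)} we use the perturbations
$$\Delta=XCX^THA-AXCX^TH,\qquad C^T=-C,$$
where $X$ is a fixed solution of $X^THX=X^THAX=0$. For {\bf (P2)} we prove that these, together with block triangular perturbations, are optimal for every complex $A\in\J$ (Theorem \ref{thm:C}). In particular,
$$d(A)=\binom{\lfloor (n-1)/2\rfloor}{2}\sim\frac{n^2}{8}$$
when the eigenvalues are simple. Over $\R$ we prove optimality under a condition on signatures, and we bound the possible loss in all other cases (Theorem \ref{thm:R}).

The main work is the upper bound. The method of \cite{DKK,PY,OS} moves a space of matrices to a fixed point of a Borel subgroup. It does not apply directly, because the centralizer in $\G$ of a generic $A$ is finite. Instead we move the base point within the affine space $A+\cV$, and we obtain a space of the same dimension which is a single orbit of a unipotent group. The resolvent then produces a variety which spans $\K^n$ and at whose points the evaluation map of $\cV$ has small rank. Castelnuovo's method of counting quadrics gives the bound.

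\medskip
\noindent{\bf Notation.} We write $G\cdot A=GAG^{-1}$. A subspace is \emph{isotropic} for a form if the form vanishes identically on it. The Witt index is the largest dimension of an isotropic subspace. The signature $\sig$ is the number of positive squares minus the number of negative squares. We put $\F=\K(z)$, and $\mathcal X_\F$ denotes the $\F$-span of $\mathcal X\subset\K^n$. Given $A\in\J$, let
$$R=(zI-A)^{-1},\qquad b(x,y)=\ip{(zI-A)x}{y}.$$
Thus $b$ is a nondegenerate symmetric form on $\F^n$. For $\K=\R$ we put
$$s(A)=\max\{\,|\sig H(\zeta I-A)|:\ \zeta\in\R,\ \chi_A(\zeta)\ne0\,\}.$$

\section{Constructing spectrum preserving perturbations}

This section deals with {\bf (P1)}. We first account for everything that isotropic invariant subspaces contribute, and then treat matrices which have none.

\subsection{Isotropic case}

The upper bound in the next proposition combines a diagonal degeneration with the trace argument of \cite{MOR}.

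\begin{proposition}\label{prop:red}
Let $\cN$ be an isotropic invariant subspace of $A\in\J$ of dimension $j$. Let $A_0$ be the operator induced on $\cN^\perp/\cN$, which carries the induced scalar product. For $\K=\R$ let $c$ be the number of conjugate pairs of nonreal eigenvalues of $A|\cN$, counted with multiplicity, and for $\K=\C$ let $c=0$. Then
$$d(A)=j(n-j)-c+d(A_0).$$
\end{proposition}

\begin{proof}
Since $j(n-j)=(n^2-(n-2j)^2)/4$, the formula is compatible with successive reductions. So we may assume that $\cN$ is a minimal nonzero invariant subspace. Then $(j,c)$ is $(1,0)$ or $(2,1)$. Choose a basis which begins with a basis of $\cN$ and in which
$$H=\begin{bmatrix}0&0&I_j\\0&H_0&0\\I_j&0&0\end{bmatrix},\qquad
A=\begin{bmatrix}A_1&*&*\\0&A_0&*\\0&0&A_1^T\end{bmatrix}.$$
The matrices $G_t=\diag(tI_j,I,t^{-1}I_j)\in\G$ define a grading $\J=\J_{-2}\oplus\dots\oplus\J_2$, where $G_t$ acts on $\J_i$ as $t^i$. We have
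$$\dim\J_1+\dim\J_2=j(n-2j)+\tfrac12j(j+1)=j(n-j)-c.$$
The sum of $\J_1\oplus\J_2$ and an isospectral space at $A_0$, placed in the middle block, is isospectral at $A$. This proves the lower bound.

Let $\cV$ be isospectral at $A$. As $t\to0$, the matrix $G_t\cdot A$ tends to $\hat A=\diag(A_1,A_0,A_1^T)$, and $G_t\cdot\cV$ tends in the Grassmannian to a graded space $\bigoplus_i\cV_i$. The limit is isospectral at $\hat A$. Its elements are nilpotent, so it is isotropic for the form $\tr(\Delta_1\Delta_2)$. This form pairs $\J_i$ and $\J_{-i}$ nondegenerately. Hence
$$\dim\cV_i+\dim\cV_{-i}\le\dim\J_i,\qquad i=1,2.$$

Now let $\diag(D,\Delta_0,D^T)\in\cV_0$. The characteristic polynomials of $A_1+tD$ and $A_0+t\Delta_0$ divide $\chi_A$ and are continuous in $t$, so they are constant. If $j=1$, this gives $D=0$. If $j=2$, we may assume that $A_1=\left[\begin{smallmatrix}\alpha&\beta\\-\beta&\alpha\end{smallmatrix}\right]$ with $\beta\neq0$. Then $\tr D=\tr(A_1D)=0$ makes the real nilpotent matrix $D$ symmetric, and again $D=0$. Thus $\dim\cV_0\le d(A_0)$, and the upper bound follows.
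\end{proof}

\subsection{Anisotropic case}

We call $A\in\J$ \emph{anisotropic} if it has no nonzero isotropic invariant subspace. If $\cN$ is maximal in Proposition \ref{prop:red}, then $A_0$ is anisotropic. Until the end of Section \ref{sec:3} we assume $n\ge1$.

\begin{lemma}\label{lem:an}
\begin{itemize}
\item[(a)] For $\K=\C$, the matrix $A$ is anisotropic if and only if its eigenvalues are simple. For $\K=\R$, it is anisotropic if and only if it is diagonalizable over $\C$, its nonreal eigenvalues are simple, and the eigenspace of each real eigenvalue is definite.
\item[(b)] If $A$ is anisotropic, $u\in\K^n$ and $\ip{Ru}{u}=0$ in $\F$, then $u=0$.
\item[(c)] If $A$ is anisotropic, its centralizer in $\G$ is compact. Its orbit $\cO=\G\cdot A$ is closed and contains $A+\cV$ for every isospectral space $\cV$ at $A$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The complex root subspaces of $A$ are mutually orthogonal and nondegenerate. Let $A$ be anisotropic. If its nilpotent part $N$ satisfied $N^e\ne0=N^{e+1}$ with $e\geq1$, the range of $N^e$ would be isotropic and invariant. So $N=0$. A complex eigenspace of dimension at least two, or an indefinite real one, contains an isotropic vector $x\neq0$. This vector spans an isotropic invariant subspace. If $\K=\R$ and the eigenvalue is nonreal, take the span of the real and imaginary parts of $x$ instead. This proves necessity. Conversely, the complexification of a nonzero isotropic invariant subspace contains an isotropic eigenvector, which can be taken real if $\K=\R$ and the eigenvalue is real. The stated conditions exclude this.

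(b) Expansion at $z=\infty$ gives $\ip{A^iu}{u}=0$ for all $i\geq 0$. So the vectors $A^iu$ span an isotropic invariant subspace.

(c) By (a), the centralizer is a product of groups $\{\pm1\}$ and orthogonal groups of definite real spaces. Let $\mathcal I=\{B\in\J:\chi_B=\chi_A\}$. For $\K=\C$, every $B\in\mathcal I$ has an eigenbasis which is orthonormal for $\ip\cdot\cdot$. Hence $\cO=\mathcal I$.

Let $\K=\R$. The spectral projectors of $B\in\mathcal I$ are fixed polynomials in $B$, so the signatures of the real root subspaces are locally constant on $\mathcal I$. If they agree with those of $A$, these subspaces are definite and $B$ is diagonalizable. Mapping a normalized orthogonal eigenbasis of $A$ to one of $B$, compatibly with complex conjugation, then shows that $B\in\cO$. Thus $\cO$ is open and closed in $\mathcal I$, and it contains the connected set $A+\cV$.
\end{proof}

Call $\cW\subset\K^n$ \emph{doubly isotropic} if $\ip xy=\ip{Ax}{y}=0$ for all $x,y\in\cW$. Let $k(A)$ be the largest dimension of such a subspace.

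\begin{theorem}\label{thm:constr}
Let $A\in\J$ be anisotropic, and let the columns of $X\in\K^{n\times k}$ be a basis of a doubly isotropic subspace. Then
$$\cV_X=\{XCX^THA-AXCX^TH:\ C=-C^T\in\K^{k\times k}\}$$
is a subspace of $\J$ of dimension $\binom k2$ which is isospectral at $A$.
\end{theorem}

\begin{proof}
The matrix $Y=XCX^TH$ lies in $\Li$ and satisfies $Y^2=YAY=0$. So $I+Y\in\G$ and $(I+Y)\cdot A=A+YA-AY$. If $YA=AY$, the range of $Y$ is isotropic and invariant. Then $Y=0$, and hence $C=0$.
\end{proof}

The first assertion of the next proposition is a theorem of Amer \cite{Amer}, see also \cite{Brumer}. We include a proof by the Cassels--Pfister descent. The complex value of $k(A)$ is classical \cite{Reid}. For the real value we use a theorem of Witt \cite{Witt}: a nondegenerate quadratic form of dimension at least three over $\R(z)$ has a nontrivial zero if it is indefinite at all but finitely many real values of $z$.

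\begin{proposition}\label{prop:k}
Let $A\in\J$ be anisotropic. Then $k(A)$ is the Witt index of $b$ over $\F$. Moreover,
$$k(A)=\Big\lfloor\frac{n-1}2\Big\rfloor\ \text{ if }\K=\C,\qquad
k(A)=\min\Big\{\Big\lfloor\frac{n-1}2\Big\rfloor,\frac{n-s(A)}2\Big\}\ \text{ if }\K=\R.$$
\end{proposition}

\begin{proof}
Put $k=k(A)$. The Witt index is at least $k$. Suppose that it is larger. Then for each doubly isotropic $\cW$ of dimension $k$ there is $y\in\K[z]^n\setminus\cW_\F$ with $b(y,y)=0$ and $b(y,\cW)=0$. Choose the pair $(\cW,y)$ so that $e=\deg y$ is minimal. The maximality of $k$ gives $e\ge1$. Write $y=z^ev+h$ with $v\in\K^n$ and $\deg h<e$. Then $v\notin\cW$, since otherwise $h$ could replace $y$.

Leading coefficients give $\ip vv=0$ and $\ip v\cW=0$. So $b$ takes values in $\K$ on $\cW+\K v$. It does not vanish identically there, by the maximality of $k$. After adding $z^ew$ to $y$ for a suitable $w\in\cW$, we may assume that $\beta=b(v,v)\ne0$. The reflection $x\mapsto x-2\beta^{-1}b(x,v)v$ preserves $b$. It maps $\cW$ onto a doubly isotropic subspace of $\K^n$, and it maps $y$ to $h+fv$, where $f=-z^e-2\beta^{-1}b(h,v)\in\K[z]$. From $b(y,y)=0$ we obtain $z^ef=\beta^{-1}b(h,h)$, which has degree at most $2e-1$. Hence $\deg(h+fv)<e$, a contradiction.

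A doubly isotropic subspace of dimension $n/2$ would satisfy $A\cW\subset\cW^\perp=\cW$. Therefore $2k<n$.

For $\K=\C$ we may assume that $H=I$ and $A=\diag(\lambda_1,\dots,\lambda_n)$. Choose $\gamma_i$ with $\gamma_i^2=1/\chi_A'(\lambda_i)$, and put $x_p=(\gamma_i\lambda_i^p)_{i=1}^n$. Partial fractions give
\begin{equation}\label{eq:pf}
\ip{Rx_p}{x_q}=\frac{z^{p+q}}{\chi_A(z)},\qquad p+q\le n-1.
\end{equation}
Expansion at infinity shows that $\ip{x_p}{x_q}=\ip{Ax_p}{x_q}=0$ for $p+q\le n-3$. So the independent vectors $x_p$, $0\le p<\lfloor(n-1)/2\rfloor$, span a doubly isotropic subspace.

For $\K=\R$, a doubly isotropic subspace is isotropic for every $H(\zeta I-A)$. Hence $2k\le n-s(A)$. If $n-2k\le2$, then $k=\lfloor(n-1)/2\rfloor$ and we are done. Otherwise the anisotropic part of $b$ has dimension $n-2k\ge3$. By Witt's theorem it is definite at infinitely many real points, and therefore $s(A)\ge n-2k$.
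\end{proof}

\section{Bounding the dimension of isospectral spaces}\label{sec:3}

We turn to {\bf (P2)} for anisotropic matrices. The first step replaces an arbitrary isospectral space by a homogeneous one.

We use three standard facts. First, for a nonempty semialgebraic set $E$, the set $\overline E\setminus E$ has smaller dimension than $E$ \cite[Proposition 2.8.13]{BCR}. Second, if a second countable Lie group acts continuously and transitively on a locally compact Hausdorff space, then the orbit map is open. Third, a linear algebraic group over $\K$ is the semidirect product over $\K$ of its unipotent radical and a subgroup whose rational representations are completely reducible \cite{Mostow}.

\begin{proposition}\label{prop:hom}
Let $A\in\J$ be anisotropic. There are an isospectral space $\cV$ at $A$ of dimension $d(A)$ and a unipotent subgroup $S\subset\G$ such that $A+\cV=S\cdot A$.
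\end{proposition}

\begin{proof}
Consider the manifold of affine subspaces of $\J$ of dimension $d(A)$. By Lemma \ref{lem:an}(c), those contained in $\cO$ form a nonempty, closed, $\G$-invariant subset. Choose a member $\cF$ of this subset whose $\G$-orbit has the least dimension. The orbit is semialgebraic, so the rest of its closure would consist of orbits of smaller dimension. Hence $\G\cdot\cF$ is closed. We may assume that $A\in\cF$. Then $\cF=A+\cV$ with $\cV$ isospectral at $A$. Let $\Sigma\subset\G$ be the stabilizer of $\cF$.

We claim that $\cF=\Sigma\cdot E$ for a compact set $E\subset\cF$. The members of $\G\cdot\cF$ which pass through $A$ form a closed subset of a Grassmannian, and hence a compact set. The map $\G\to\G\cdot\cF$ is open. So there is a compact set $\Gamma\subset\G$ such that all these members lie in $\Gamma\cdot\cF$. Given $B\in\cF$, choose $G\in\G$ with $G\cdot B=A$. Then $G\cdot\cF$ passes through $A$, so $G\in\Gamma\Sigma$ and $B\in\Sigma\Gamma^{-1}\cdot A$. The claim holds with $E=\cF\cap(\Gamma^{-1}\cdot A)$.

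The group $\Sigma$ consists of the $\K$-points of an algebraic group. Write $\Sigma=S\rtimes L$, where $S$ is the unipotent radical. Let $L$ act on $\K\oplus\J$, trivially on the first summand. In the span of $\{1\}\times\cF$, the hyperplane $\{0\}\times\cV$ has an $L$-invariant complement. Therefore $L$ fixes a point of $\cF$, and $L$ is compact by Lemma \ref{lem:an}(c). Since $\cF=S\cdot(L\cdot E)$, the quotient $\cF/S$ is compact.

The orbit $\cO$ is homeomorphic to the quotient of $\G$ by a compact subgroup. So the closed subgroup $S$ acts properly on $\cO$, and hence on $\cF$. The action is free, because a unipotent group has no nontrivial compact subgroup. Thus $\cF/S$ is a compact connected manifold without boundary, and $\cF\to\cF/S$ is a fibre bundle with fibre $S$. Both $\cF$ and $S$ are diffeomorphic to vector spaces. So $\cF/S$ has trivial homotopy groups, and hence trivial homology in positive degrees. A compact manifold without boundary has nonzero homology modulo two in its top degree. Consequently $\cF/S$ is a point.
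\end{proof}

The second step is a variant of Castelnuovo's bound: an irreducible nondegenerate projective variety of codimension $\rho$ lies on at most $\binom{\rho+1}2$ independent quadrics, see \cite{Zak}. Our proof is the classical projection from a point.

\begin{lemma}\label{lem:cast}
Let $\cV\subset\J$ be a subspace, and let $\psi:\K^N\to\K^n$ be a polynomial map whose image spans $\K^n$. If $\dim\cV\psi(\xi)\le\rho$ for all $\xi$, then $\dim\cV\le\binom{\rho+1}2$.
\end{lemma}

\begin{proof}
We use induction on $\rho$. If $\rho=0$, then $\cV=0$. Let $\cV\neq0$ and choose $x$ in the image of $\psi$ with $\cV x\ne0$. The space $\cV_1=\{\Delta\in\cV:\Delta x=0\}$ has codimension at most $\rho$ in $\cV$. Since the image of $\psi$ spans, we have $\ip{\cV\psi(\xi)}{x}=\ip{\psi(\xi)}{\cV x}\ne0$ for all $\xi$ in a nonempty Zariski open set. For these $\xi$, the space
$$\cV_1\psi(\xi)\subset\cV\psi(\xi)\cap x^\perp$$
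has dimension at most $\rho-1$. This bound is a closed condition, so it holds for all $\xi$. Hence $\dim\cV\le\rho+\binom\rho2$.
\end{proof}

\begin{theorem}\label{thm:an}
Let $A\in\J$ be anisotropic and let $k=k(A)$. Then
$$\binom k2\le d(A)\le\binom{k+1}2 .$$
If $n\le2k+2$ or $k\le1$, then $d(A)=\binom k2$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:constr}. Take $\cV$ and $S$ from Proposition \ref{prop:hom}. We may assume that $\cV\neq0$. Note that $G\cdot\cV=\cV$ for $G\in S$. Let
$$\cU=\{u\in\K^n:\ Gu=u\text{ for all }G\in S\}.$$
As $S$ is unipotent, every nonzero $S$-invariant subspace of $\K^n$ contains a nonzero vector of $\cU$.

\smallskip
\emph{Step 1: isotropic subspaces for $b$.} Let $u,v\in\cU$ and $\Delta\in\cV$. Since $A+t\Delta\in S\cdot A$, the function $\ip{(zI-A-t\Delta)^{-1}u}{v}$ does not depend on $t$. Its terms of order one and two give
\begin{equation}\label{eq:two}
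\ip{R\Delta Ru}{v}=0,\qquad \ip{R\Delta R\Delta Ru}{u}=0.
\end{equation}
Let $\cT_u$ be the $\F$-span of the vectors $R\Delta Ru$, $\Delta\in\cV$. The second identity says that $b(R\Delta Ru,R\Delta Ru)=0$. By polarization, $\cT_u$ is isotropic for $b$. Proposition \ref{prop:k} gives
$$\rho:=\max_{u\in\cU}\dim_\F\cT_u\le k.$$
The first identity says that $b(\cT_u,Rv)=0$. Putting $v=u$ in it and differentiating in $z$, with $R'=-R^2$, gives $\ip{\Delta Ru}{R^2u}=0$. Thus
\begin{equation}\label{eq:perp}
R\,\cU_\F+\F R^2u\subset\cT_u^{\perp_b},
\end{equation}
where $\perp_b$ denotes the orthogonal complement for $b$.

\smallskip
\emph{Step 2: the general upper bound.} Define a polynomial map by
$$\psi(B,\zeta,u)=\adj(\zeta I-B)u,\qquad (B,\zeta,u)\in(A+\cV)\times\K\times\cU.$$
For $G\in S$ we have
\begin{equation}\label{eq:psi}
\psi(G\cdot A,\zeta,u)=G\adj(\zeta I-A)u.
\end{equation}
So the span of the image is $S$-invariant, and so is its orthogonal complement. If the complement were nonzero, it would contain a nonzero $u\in\cU$. Then $\ip{Ru}u=0$, contrary to Lemma \ref{lem:an}(b). Hence the image of $\psi$ spans $\K^n$.

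Since $G$ normalizes $\cV$, the space $\cV\psi(G\cdot A,\zeta,u)$ has the same dimension as $\cV\adj(\zeta I-A)u$. This is at most $\dim_\F\cT_u$, because rank cannot increase under the substitution $z=\zeta$. Lemma \ref{lem:cast} now gives
\begin{equation}\label{eq:rho}
d(A)\le\binom{\rho+1}2\le\binom{k+1}2.
\end{equation}
We also record that
\begin{equation}\label{eq:noninv}
A\,\cU\not\subset\cU.
\end{equation}
Otherwise \eqref{eq:psi} would put the image of $\psi$ inside $\cU$. Then $\cU=\K^n$, so $S$ would be trivial and $\cV=0$.

\smallskip
\emph{Step 3: consequences of $\rho=k$.} Suppose that $\rho=k$. For $u$ in a nonempty Zariski open subset $\cU^\circ$ of $\cU$, the space $\cT_u$ is then maximal isotropic for $b$. Consider
$$\mathcal Y=\{y\in\cU_\F:\ \ip{Ry}{\cU}=0\}.$$
Let $y\in\mathcal Y$ and $u\in\cU^\circ$. The vector $Ry$ is isotropic for $b$ and lies in $\cT_u^{\perp_b}$, so it lies in $\cT_u$. By \eqref{eq:perp},
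$$\ip{R^2y}u=b(Ry,R^2u)=0.$$
As $\cU^\circ$ spans $\cU$, this holds for every $u\in\cU$. Differentiating $\ip{Ry}u=0$ now shows that $y'\in\mathcal Y$.

A subspace of $\F^n$ which is closed under differentiation has a constant basis. Indeed, the derivatives of its reduced echelon basis vanish in all pivot positions, and so they are zero. By Lemma \ref{lem:an}(b), $\mathcal Y$ contains no nonzero constant vector. Therefore $\mathcal Y=0$, which means that $b$ is nondegenerate on $R\,\cU_\F$. It follows that
\begin{equation}\label{eq:sum}
\cT_u\oplus R\,\cU_\F\subset\cT_u^{\perp_b}\quad(u\in\cU^\circ),\qquad\text{so}\qquad 1\le\dim\cU\le n-2k.
\end{equation}

\smallskip
\emph{Step 4: the case $n\le2k+2$.} We show that both extreme values of $\dim\cU$ in \eqref{eq:sum} are impossible. For $n\le2k+2$ this forces $\rho\le k-1$, and then \eqref{eq:rho} gives $d(A)\le\binom k2$.

Suppose that $\cU=\K u$. The space $\cV u$ is $S$-invariant. If it were nonzero, it would contain $u$, which is impossible because the elements of $\cV$ are nilpotent. So $\cV u=0$. Then $GAu=(G\cdot A)u=Au$ for all $G\in S$. Hence $Au\in\cU$, contrary to \eqref{eq:noninv}.

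Suppose that $\dim\cU=n-2k$, so that the inclusion in \eqref{eq:sum} is an equality. Let the columns of $U$ be a basis of $\cU$. The symmetric matrix $g=U^THRU$ is invertible by Step 3, and
$$g'=-U^THR^2U,\qquad g''=2U^THR^3U.$$
For $u=Ua\in\cU^\circ$ we can write $R^2u=\tau+RU\beta$, with $\tau\in\cT_u$ and $\beta$ a vector over $\F$. Pairing this vector under $b$ with $R\,\cU$ and with itself gives
$$-g'a=g\beta,\qquad \tfrac12a^Tg''a=\beta^Tg\beta=a^Tg'g^{-1}g'a.$$
Since $\cU^\circ$ is dense, $g''=2g'g^{-1}g'$. This is the equation $(g^{-1})''=0$. So $g^{-1}=zP-Q$ with constant matrices $P$ and $Q$.

Put $M=AUP-UQ$. Using $zR=I+RA$, we obtain
$$I=g(zP-Q)=U^THUP+U^THRM.$$
The last term vanishes at infinity. Hence $P$ is invertible and $U^THRM=0$. Thus $U^THA^iM=0$ for all $i\geq0$, and therefore $M^THRM=0$. Lemma \ref{lem:an}(b) gives $M=0$. So $AU=UQP^{-1}$, again contrary to \eqref{eq:noninv}.

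\smallskip
\emph{Step 5: the case $k\le1$.} By Proposition \ref{prop:k} and Step 4, we may assume that $\K=\R$. Let $0\ne\Delta\in\cV$. The operator $N=R\Delta$ is selfadjoint for $b$, and it is nilpotent because $\det(I-tN)=1$. Let $\cW\subset\F^n$ be maximal among the $N$-invariant subspaces which are isotropic for $b$. As in the proof of Lemma \ref{lem:an}(a), $N$ induces zero on $\cW^{\perp_b}/\cW$. So $\rank\Delta\le2\dim\cW\le2$.

Write $\Delta=XDX^TH$, where $X$ is real of full column rank and $D$ is $\pm I$ or $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. With $f=X^THRX$, the matrix $Df$ is nilpotent. If $D=\pm I$, then $f$ is real, symmetric and nilpotent for real $z$, so $f=0$. Otherwise the trace and the determinant give $f_{12}=0$ and $f_{11}f_{22}=0$. In both cases a column $x$ of $X$ satisfies $\ip{Rx}x=0$. This contradicts Lemma \ref{lem:an}(b), so $d(A)=0$.
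\end{proof}

\section{Preserving and modifying eigenvalues of structured matrices}

We can now solve {\bf (P2)} over $\C$, with no assumption on the Jordan structure.

\begin{theorem}\label{thm:C}
Let $A\in\J\subset\C^{n\times n}$ have exactly $r$ distinct eigenvalues of odd algebraic multiplicity, and let $k=\max\{0,\lfloor(r-1)/2\rfloor\}$. Then
$$d(A)=\frac{n^2-r^2}4+\binom k2.$$
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:red} with $\cN$ maximal. We have $\chi_A=\chi_{A|\cN}^2\,\chi_{A_0}$, and $\chi_{A_0}$ has simple roots by Lemma \ref{lem:an}(a). So $A_0$ has order $r$. If $r=0$, we are done. Otherwise Proposition \ref{prop:k} gives $k(A_0)=k$. Since $r\le2k+2$, Theorem \ref{thm:an} gives $d(A_0)=\binom k2$.
\end{proof}

For a real matrix $A\in\J$, let $m_\lambda$ be the algebraic multiplicity of the eigenvalue $\lambda$. If $\lambda$ is real, let $\sigma_\lambda$ be the signature of the scalar product on its root subspace. Put
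$$r=\sum_{\lambda\in\R}|\sigma_\lambda|+\#\{\lambda\notin\R:\ m_\lambda\text{ odd}\},\qquad
c=\sum_{\mathrm{Im}\,\lambda>0}\Big\lfloor\frac{m_\lambda}2\Big\rfloor,$$
$$k=\max\Big\{0,\ \min\Big\{\Big\lfloor\frac{r-1}2\Big\rfloor,\frac{r-s(A)}2\Big\}\Big\}.$$

\begin{theorem}\label{thm:R}
Let $A\in\J\subset\R^{n\times n}$, and put $d_0=\frac{n^2-r^2}4-c+\binom k2$. Then
$$d_0\le d(A)\le d_0+k.$$
If $s(A)\le2$ or $k\le1$, then $d(A)=d_0$. In particular, $d(A)=d_0$ if $A$ has no real eigenvalue.
\end{theorem}

\begin{proof}
Again take $\cN$ maximal. It is the sum of its intersections with the real primary components of $A$. Passing to $\cN^\perp/\cN$ preserves each $\sigma_\lambda$ and the parity of each $m_\lambda$. By Lemma \ref{lem:an}(a), $A_0$ has order $r$, and $A|\cN$ has $c$ pairs of nonreal eigenvalues. If $r=0$, Proposition \ref{prop:red} gives the result.

Let $r>0$. If $\zeta\in\R$ is not an eigenvalue, then $\cN$ is isotropic for $H(\zeta I-A)$, with orthogonal complement $\cN^\perp$. Hence $s(A_0)=s(A)$, and $k(A_0)=k$ by Proposition \ref{prop:k}. Moreover, $s(A)\le2$ implies $r\le2k+2$. Now apply Proposition \ref{prop:red} and Theorem \ref{thm:an}.

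If $A$ has no real eigenvalue, $\sig H(\zeta I-A)$ is constant in $\zeta$. It takes opposite values near $\pm\infty$, so $s(A)=0$.
\end{proof}

For $A=0$ these theorems give the bounds $\lfloor n^2/4\rfloor$ and $\nu(n-\nu)$ of \cite{MR,dSP}. At the other extreme, they show that one cannot in general reach the largest dimension by preserving invariant subspaces.

\begin{corollary}\label{cor:irr}
Let $A\in\J\subset\C^{n\times n}$ have simple eigenvalues, where $n=2m+1\ge5$. If $\cV$ is isospectral at $A$ and $\dim\cV>\binom{m-1}2$, then the matrices in $A+\cV$ have no common invariant subspace other than $0$ and $\C^n$. This applies to every space of the largest dimension $\binom m2$.
\end{corollary}

\begin{proof}
A common invariant subspace is spanned by eigenvectors of $A$, so it is nondegenerate. Its orthogonal complement is also invariant. If both are nonzero, $A+\cV$ is block diagonal, with blocks of orders $2p+1$ and $2q$, where $p+q=m$ and $q\ge1$. The characteristic polynomial of each block divides $\chi_A$, so it is constant by continuity. Theorem \ref{thm:C} gives $\dim\cV\le\binom p2+\binom{q-1}2\le\binom{m-1}2$.
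\end{proof}

The next result allows some eigenvalues to move. It concerns the no spillover problem of \cite{GA} when the remaining eigenvalues are kept but their eigenvectors are free.

\begin{corollary}
Let $A\in\J\subset\C^{n\times n}$ have simple eigenvalues $\lambda_1,\dots,\lambda_n$, where $n=2m+1$, and let $0\le p\le n$. Consider the subspaces $\cV\subset\J$ on which $\chi_{A+\Delta}$ is an affine function of $\Delta$ and vanishes at $\lambda_{p+1},\dots,\lambda_n$. Their largest dimension is $\binom m2+p$. It is attained by a space on which the other $p$ eigenvalues take all possible values. For $p=1$, the affine dependence is automatic.
\end{corollary}

\begin{proof}
Let $\mathcal P$ be the space of polynomials of degree less than $n$ which vanish at $\lambda_{p+1},\dots,\lambda_n$. It has dimension $p$. The linear map $\Delta\mapsto\chi_A-\chi_{A+\Delta}$ takes $\cV$ into $\mathcal P$, and its kernel is isospectral at $A$. So $\dim\cV\le\binom m2+p$.

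In the coordinates of \eqref{eq:pf}, put $X=[x_0\ \cdots\ x_m]$ and $w=(1,z,\dots,z^m)^T$. Then $X^TRX=ww^T/\chi_A$. For symmetric $C$ it follows that
$$\chi_{A+XCX^T}=\chi_A-w^TCw.$$
The map $C\mapsto w^TCw$ is onto the polynomials of degree less than $n$. The preimage of $\mathcal P$ has dimension $\binom{m+2}2-n+p=\binom m2+p$, and it gives the required space. For $p=1$, the free eigenvalue is $\lambda_1+\tr\Delta$.
\end{proof}

Finally we consider sesquilinear scalar products. We define $s(A)$ by the same formula as before.

\begin{corollary}\label{cor:herm}
Let $H=H^*\in\C^{n\times n}$ be nonsingular and let $A^*H=HA$. Suppose that $A$ is diagonalizable, with real eigenvalues and $H$-definite eigenspaces. Put $k=(n-s(A))/2$. Then the largest real linear space of matrices $\Delta$ with $\Delta^*H=H\Delta$ and $\chi_{A+\Delta}=\chi_A$ has dimension between $k^2$ and $k(2k+1)$.
\end{corollary}

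\begin{proof}
Regard $\C^n$ as $\R^{2n}$ with the form $\mathrm{Re}\,(y^*Hx)$. Then $A$ is anisotropic and all signatures double. By Proposition \ref{prop:k}, the largest doubly isotropic real subspace has dimension $2k$. Theorem \ref{thm:an} gives the upper bound.

For the lower bound let $k\geq1$. By a theorem of Li and Sze \cite{LS}, the equation $X^*TX=0$ has a solution $X\in\C^{n\times k}$ of rank $k$ if and only if $e^{i\theta}T+e^{-i\theta}T^*$ has at least $k$ nonnegative eigenvalues for every real $\theta$. This condition holds for $T=H+iHA$, and so $X^*HX=X^*HAX=0$. The proof of Theorem \ref{thm:constr} now applies to $Y=XCX^*H$ with $C^*=-C$, and it yields a space of real dimension $k^2$.
\end{proof}

\section{Numerical Examples}

\begin{example}
Let $H=\diag(1,-4,6,-4,1)$ and $A=\diag(-2,-1,0,1,2)$. Fourth differences annihilate cubic polynomials. Hence $(1,1,1,1,1)^T$ and $(-2,-1,0,1,2)^T$ span a doubly isotropic plane. Theorem \ref{thm:constr} gives
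$$\Delta=\big[(i-j)^2\big]_{i,j=1}^5\,H=
\begin{bmatrix}
0&-4&24&-36&16\\
1&0&6&-16&9\\
4&-4&0&-4&4\\
9&-16&6&0&1\\
16&-36&24&-4&0
\end{bmatrix}\in\J .$$
For every $t$, the matrix $A+t\Delta$ has the eigenvalues $0,\pm1,\pm2$. All off-diagonal entries of $\Delta$ are nonzero, so $\Delta$ preserves no nontrivial invariant subspace of $A$. Here $d(A)=1$ over both $\R$ and $\C$. By Theorem \ref{thm:C}, no matrix in $\J$ of order less than five with simple eigenvalues has a nonzero isospectral space.
\end{example}

\begin{example}
Let $A=\diag(1,2,\dots,101)$, and let $H$ be diagonal with $51$ entries $1$ and $50$ entries $-1$. Nilpotency alone gives $d(A)\le2550$ over either field. Over $\C$ the true value is $\binom{50}2=1225$. Over $\R$ it depends on the order of the signs. If they alternate, then $s(A)=1$ and $d(A)=1225$. If all positive signs come first, then $s(A)=101$ and $d(A)=0$.
\end{example}

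\noindent{\bf Conclusion.}
For a complex $H$-symmetric matrix, the largest number of linear parameters in a structured perturbation which preserves the characteristic polynomial depends only on the order and on the number of eigenvalues of odd multiplicity. Invariant subspaces account for part of this number, and a doubly isotropic subspace accounts for the rest. Over $\R$, Theorem \ref{thm:R} leaves a gap of $k$ when $s(A)\ge3$ and $k\ge2$. We expect the lower bound to be exact there and in Corollary \ref{cor:herm}, but we have not proved this. We have also not classified the spaces of largest dimension.

\end{document}
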